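# Extracting even one elite pairwise constraint for k-medoids is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In k-medoids clustering, a must-link or cannot-link is called elite if all optimal partitions satisfy it. Jiang, Ren, Xuan and Wu proved that computing the complete set of elite must-links, or of elite cannot-links, is NP-hard. We prove that returning a single elite constraint is NP-hard under Turing reductions. This holds even if the algorithm chooses both the pair and its type, the data are Euclidean, and the optimal partition is unique. The number of clusters $k$ and the dimension are part of the input. The hardness persists when errors are allowed. For such data with $n$ instances and any fixed $\varepsilon\in(0,1)$, it is NP-hard to guarantee an elite fraction of $(1+\varepsilon)/k$ in a nonempty set of must-links, of $n^{\varepsilon-1}$ in a nonempty set of cannot-links, or of $1/2+9/\sqrt n$ in a nonempty mixed set. Rules that ignore the distances achieve $(1-o(1))/k$ (for $k=o(n)$), $2/n$ and $1/2-O(1/n)$, respectively. Finally, for metrics of bounded doubling dimension, one elite cannot-link can be found with $O(n^3)$ operations whenever $k$ exceeds a suitable constant times $\log n$.

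**Keywords:** Elite pairwise constraints; k-medoids; Backbone; Computational complexity

## 1. Introduction

Pairwise constraints are a common way to steer a clustering algorithm [2]. A must-link (ML) asks that two instances share a cluster, and a cannot-link (CL) asks that they do not. Since a wrong constraint can exclude every optimal partition, one would like to derive safe constraints from the data. For the k-medoids criterion, Jiang et al. [1] called a constraint *elite* if every optimal partition satisfies it. Their main theorem states that the set of all elite must-links (EML) is NP-hard to obtain, and a corollary covers elite cannot-links (ECL).

That theorem leaves room for useful algorithms. A user may need only a few constraints and may tolerate some wrong ones. The algorithm is also free to pick the easiest pairs, such as nearest or farthest neighbors. Indeed, the heuristics in [1] return many constraints on benchmark data. This paper asks what such a method can guarantee in the worst case.

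First, we show that it cannot guarantee a single elite constraint unless P = NP. More generally, call the fraction of returned constraints that are elite the *precision*. The precisions in the last column of Table 1 are NP-hard to guarantee, however few constraints are returned. The result holds for Euclidean data with a unique optimal partition, where every pair is either an EML or an ECL. The dimension and $k$ are part of the input, and the reductions are Turing reductions. The same bounds apply to the expected precision of randomized algorithms unless NP = RP.

**Table 1.** Precision on Euclidean data with a unique optimal partition ($0<\varepsilon<1$ fixed, $n$ large).

| Constraints returned | Achieved without reading the distances | NP-hard to guarantee |
|---|---|---|
| ML only | $\dfrac{n-k}{k(n-1)}$ | $\dfrac{1+\varepsilon}{k}$, even for $k\le 2n^{1/3}$ |
| CL only | $\dfrac2n$ | $n^{\varepsilon-1}$ |
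| ML and CL | $\dfrac12-\dfrac1{2(n-1)}$ | $\dfrac12+\dfrac9{\sqrt n}$ |

Second, we verify the middle column of Table 1. It shows that the leading constant in the first row, the exponent in the second and the constant $1/2$ in the third are best possible.

Third, we show that low dimension helps. In a metric of bounded doubling dimension, a simple score identifies an ECL once $k$ exceeds a suitable constant times $\log n$.

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 proves the hardness theorem. Section 5 gives the positive results, and Section 6 lists open questions.

## 2. Related work

Elite constraints are a form of *backbone*, the part common to all optimal solutions of a problem.

Jiang et al. [1] perturbed the distances to make the optimal partition unique, and then rebuilt that partition from the complete EML set. Their argument needs enough correct constraints to determine the partition.

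Kilby et al. [3] showed that the backbone of the traveling salesman problem is intractable to approximate when the number of falsely returned edges is limited. Jiang, Xuan and Hu [4] showed that a fixed fraction of the backbone of weighted MAX-SAT is NP-hard to retrieve, by fixing one correct literal and recursing. This recursion does not transfer directly to our setting, because a k-medoids problem with an imposed constraint is no longer an unconstrained k-medoids problem.

Cao and Xu [5, Lemma 8.2] proved, for cluster deletion, that it is coNP-hard to decide whether all optimal partitions keep two specified vertices together. There the reduction chooses the pair. Here the algorithm chooses it, so the reduction must leave no easy pair, even inside its own gadgets.

Feige et al. [6] and Sheldon and Young [7] showed, for several NP-complete problems, that it is hard to get noticeably more than half of the bits of a witness right. In that problem the algorithm must answer at every position, whereas ours may skip all pairs but one.

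Our proofs borrow several ideas:

- Discarding candidates during a self-reduction goes back to Selman's work on P-selective sets [8]. Related elimination arguments appear in [7, 9].
- Encoding the disjunction of many inputs in one is standard in kernelization [10].
- The polynomial labels follow Reed and Solomon [11].
- Lemma 4 combines the perturbation of [1] with the classical fact that a large additive constant makes dissimilarities Euclidean [12].
- The score in Section 5.2 adapts the radii of Mettu and Plaxton [13].

The new ingredient is a data set on which every pair is unpredictable. To our knowledge, the hardness of finding one elite constraint has not been proved before.

## 3. Notations

A data set $X$ has $n$ instances and a symmetric distance $d$ with $d(x,x)=0$. Throughout, $2\le k<n$. A $k$-partition $C=\{C_1,\dots,C_k\}$ divides $X$ into $k$ nonempty clusters. Its criterion value is
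$$J(X,C)=\sum_{i=1}^k\ \min_{\mu\in C_i}\sum_{x\in C_i}d(x,\mu),$$
and a minimizing $\mu$ is a medoid of $C_i$. A partition is optimal if it minimizes $J$.

For nonempty $S\subseteq X$, let $d(x,S)=\min_{s\in S}d(x,s)$ and $\operatorname{cost}(S)=\sum_x d(x,S)$. A partition with medoid set $S$ has value at least $\operatorname{cost}(S)$. Conversely, assigning instances to nearest members of a $k$-set $S$ gives a $k$-partition of value at most $\operatorname{cost}(S)$. Hence the medoid set of an optimal partition minimizes the cost among $k$-sets, and each instance lies in the cluster of a nearest medoid.

The *precision* of a nonempty set of ML and CL constraints is the fraction of its members that every optimal partition satisfies. An input $(X,k)$ is *clean* if $X$ consists of distinct points with integer coordinates written in binary, $d$ is the Euclidean distance, and the optimal $k$-partition is unique. The dimension is unrestricted.

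We write $[E]$ for the indicator of a statement $E$, and $\mathbb F_q$ for the field with $q$ elements. NP-hardness always refers to polynomial-time Turing reductions.

## 4. Intractability of predicting elite pairwise constraints

We reduce from Independent Set, which is NP-complete [14]. Fix integers $1\le h\le g$ with $g\ge2$. Call a graph *good* if it has an independent set of size $h$.

The data set will contain many graphs, each in its own block. If some graph is good, all optimal medoids lie in the block of one good graph. That block alone determines how the instances outside it are clustered. Some blocks gather these instances into one cluster, and the others scatter them over many clusters. A prediction that sufficiently beats blind guessing then rules out one block, and repeating this step solves Independent Set.

### 4.1. The composite data set

Take a prime $q\ge12g^2$ and $m\in\{1,2\}$. Put $I=\mathbb F_q^m$ and $M=q^m$. Fix a set $\Gamma\subseteq I$ of *gathering* indices. For each $t\in I$, let $G_t$ be a graph with at most $g$ vertices. Define
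$$r_t=\begin{cases}1,&t\in\Gamma,\\ q,&t\notin\Gamma,\end{cases}\qquad r=\max_t r_t,\qquad k=h+r.$$
Let $G'_t$ be $G_t$ with $r-r_t$ isolated vertices added. Then $G_t$ is good exactly when $G'_t$ has an independent set of size $k-r_t$.

**Instances.** Each instance is either a *site* or a *client*. There are disjoint blocks $W_t$, $t\in I$.

- The sites of $W_t$ are the vertices of $G'_t$ and $r_t$ *hubs* $(t,\gamma)$, $0\le\gamma<r_t$.
- The clients of $W_t$ are one client for each edge of $G'_t$ and two *tails* for each site of $W_t$.

If $\Gamma\ne I$, we add $qM$ further clients, called *fillers*, which belong to no block. Each block has between $3r$ and $3r+3g^2$ instances. Therefore
$$3M\le n\le4g^2M\quad\text{if }\Gamma=I,\qquad 4qM\le n\le5qM\quad\text{if }\Gamma\ne I. \tag{1}$$
Also $2\le k<n$, since $n\ge3rq>g+r$.

**Labels.** Labels are needed only when $\Gamma\ne I$. For $m=1$, let $Q(t)=t^2$. For $m=2$, let $Q(t)=t_1^2-\nu t_2^2$, where $\nu$ is a nonsquare in $\mathbb F_q$. Consider the $q^2M$ polynomials
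$$cQ(t)+a\cdot t+e,\qquad c,e\in\mathbb F_q,\quad a\in\mathbb F_q^m .$$
Give the instances $x$ distinct polynomials $p_x$ as follows.

- A hub $(t',\gamma)$ with $t'\notin\Gamma$ receives $t\mapsto t'\cdot t-\gamma$.
- The fillers receive the $qM$ polynomials with $c=1$.
- The other instances receive polynomials with $c\notin\{0,1\}$. There are at most $4qM$ such instances and $(q-2)qM$ such polynomials.

For $x\notin W_t$, the hub that $x$ *follows* in $W_t$ is
$$\eta_t(x)=\begin{cases}(t,0),&t\in\Gamma,\\ (t,p_x(t)),&t\notin\Gamma.\end{cases}$$

**Lemma 1.**

1. *If $\Gamma\ne I$ and $x\ne y$, then $p_x(t)=p_y(t)$ for at most $M/q+1$ indices $t$.*
2. *Let $u\in W_t$ and $v\in W_{t'}$ be hubs, where $t\ne t'$ and $t,t'\notin\Gamma$. Then $\eta_{t'}(u)=v$ if and only if $\eta_t(v)=u$.*
3. *Any two hubs in different blocks are both followed by some client outside those two blocks.*

**Proof.** For part 1 with $m=1$, the difference $p_x-p_y$ is a nonzero polynomial of degree at most two, so it has at most two zeros. Let $m=2$. If the difference has $c=0$, it has at most $q$ zeros. Otherwise, completing the squares turns its zero set into a translate of a level set of $Q$. Now $Q(t)$ is the norm of $t_1+t_2\sqrt\nu\in\mathbb F_{q^2}$. The norm takes the value zero once and each nonzero value $q+1$ times.

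For part 2, write $u=(t,\gamma)$ and $v=(t',\gamma')$. Both conditions say that $\gamma+\gamma'=t\cdot t'$.

For part 3, if $\Gamma=I$, take a tail in a third block. Otherwise a filler works, because an affine function can take any prescribed values at two distinct points. □

**Distances.** For a vertex $u$, let $N(u)$ be the set of clients representing its incident edges. For a hub $u\in W_t$, let $N(u)$ be the set of clients outside $W_t$ that follow $u$. Set
$$B=2n,\qquad A=2n^3,\qquad T=3nA.$$
A hub $u\in W_t$ has *bonus* $b(u)=rB/r_t$, and all other instances have bonus zero. The hubs of one block thus have total bonus $rB$. Every set $S$ of at most $k$ instances has total bonus
$$b(S)\le krB\le A. \tag{2}$$

Define a symmetric *affinity* $w$ by the following rules.

- For a site $u$ and $x\in N(u)$, let $w(u,x)=2A$.
- For a site $u$ and either of its tails $x$, let $w(u,x)=T-A|N(u)|+b(u)$.
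- For sites $u\in W_t$ and $v\in W_{t'}$ with $t\ne t'$, let
$$w(u,v)=[\eta_{t'}(u)=v]+[\eta_t(v)=u]+[u\text{ and }v\text{ are both hubs}]. \tag{3}$$
- All other affinities are zero.

Every positive affinity between a site and a client lies in $[2A,T+A]$. For $x\ne y$, put $d(x,y)=4T-w(x,y)$. These distances are integers in $[2T,4T]$, so $d$ is a metric with values at most $24n^4$. We call $(X,d)$ the *composite data set*. It can be built in time polynomial in $q$.

### 4.2. Optimal partitions of the composite data set

**Lemma 2.** *Suppose that some $G_t$ is good. For every optimal $k$-partition of the composite data set, there is an index $t^*$ such that $G_{t^*}$ is good and two instances $x,y\notin W_{t^*}$ share a cluster exactly when $\eta_{t^*}(x)=\eta_{t^*}(y)$.*

**Proof.** For a $k$-set $S$, we have $\operatorname{cost}(S)=4T(n-k)-\Phi(S)$, where
$$\Phi(S)=\sum_{x\notin S}\max_{u\in S}w(u,x).$$
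Optimal medoid sets therefore maximize $\Phi$. Say that two sites *clash* if some client has positive affinity to both.

*Step 1: upper bounds.* Let $\tau(u)$ be the sum of the affinities of all site–client pairs containing $u$. A site has $\tau(u)=2T+2b(u)$. A client is a tail of at most one site, so it has
$$\tau(u)\le T+A+2nA\le2T-2A.$$
Affinities between sites contribute at most $3n$ to $\Phi$. Bounding each maximum of site–client affinities by their sum gives
$$\Phi(S)\le\sum_{u\in S}\tau(u)+3n\le2kT+2b(S)+3n. \tag{4}$$
If $S$ contains a client, the second inequality has slack at least $2A$. If $S$ contains two clashing sites, the first inequality has slack at least $2A$. In either case, (2) gives
$$\Phi(S)\le2kT+3n. \tag{5}$$

*Step 2: a lower bound.* Let $G_t$ be good. Take all hubs of $W_t$ and an independent set of $k-r_t$ vertices of $G'_t$. The sets $N(u)$ of these hubs are disjoint and lie outside $W_t$. The tails and edge clients of the chosen sites lie inside $W_t$, and none is shared. Thus no two chosen sites clash, and
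$$\max_S\Phi(S)\ge2kT+2rB. \tag{6}$$

*Step 3: the medoids.* Let $S$ be the medoid set of an optimal partition. Since $2B>3n$, (5) and (6) show that $S$ consists of sites, no two of which clash. By Lemma 1(3), all hubs in $S$ belong to one block.

If $S$ did not contain all hubs of some block, then $b(S)\le(r-1)B$, and (4) would contradict (6). So $S$ contains all hubs of a block $W_{t^*}$.

A site outside $W_{t^*}$ has a tail that follows one of these hubs, so it clashes with that hub. Hence $S\subseteq W_{t^*}$. The other $k-r_{t^*}$ members of $S$ are vertices of $G'_{t^*}$. They are independent because they do not clash. Therefore $G_{t^*}$ is good.

*Step 4: the assignment.* It remains to show that $\eta_{t^*}(x)$ is the unique nearest medoid of each $x\notin W_{t^*}$.

Case 1: $x$ is a client or a vertex. Then $\eta_{t^*}(x)$ is the only member of $S$ with positive affinity to $x$.

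Case 2: $x$ is a hub of $W_t$, $t\ne t^*$. By (3), its affinity is at least $2$ to $\eta_{t^*}(x)$ and at most $1$ to every vertex. Suppose $v$ is another hub of $W_{t^*}$, so that $t^*\notin\Gamma$. If $t\notin\Gamma$, Lemma 1(2) gives $w(x,v)=1$. If $t\in\Gamma$, all hubs of $W_{t^*}$ follow $x$, so $w(x,v)=2$ and $w(x,\eta_{t^*}(x))=3$.

In both cases $\eta_{t^*}(x)$ has strictly the largest affinity to $x$ in $S$. □

A constraint on $\{x,y\}$ is *refuted at $t$* if $x,y\notin W_t$ and it is either an ML with $\eta_t(x)\ne\eta_t(y)$ or a CL with $\eta_t(x)=\eta_t(y)$. Otherwise it *survives at $t$*. Survival can be tested in polynomial time. By Lemma 2, every constraint satisfied by an optimal partition survives at the index $t^*$ of that partition.

**Lemma 3.** *Every CL survives at no more than $M-|\Gamma|+2$ indices. If $\Gamma\ne I$, every ML survives at no more than $|\Gamma|+M/q+3$ indices.*

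**Proof.** At most two blocks meet $\{x,y\}$. At any other index $t$, a CL can survive only if $t\notin\Gamma$. An ML can survive only if $t\in\Gamma$ or $p_x(t)=p_y(t)$. Now apply Lemma 1(1). □

### 4.3. Passing to clean inputs

**Lemma 4.** *Given $k$ and a data set $\{x_1,\dots,x_n\}$ with nonnegative integer distances, one can compute in polynomial time distinct points $z_1,\dots,z_n\in\mathbb Z^n$ with the following property. Their optimal $k$-partition under the Euclidean distance is unique, and the corresponding partition of the given data set is optimal.*

**Proof.** Number the $P=\binom n2$ unordered pairs by $\pi(i,j)\in\{0,\dots,P-1\}$. Define
$$\hat d_{ij}=2^Pd(x_i,x_j)+2^{\pi(i,j)}\quad(i\ne j),\qquad \hat d_{ii}=0.$$
Choose a $k$-partition and a representative in each cluster. Joining every other instance to its representative gives a set $E$ of $n-k$ pairs. The connected components of $E$ recover the partition. For any distance, minimizing $J$ amounts to minimizing the total length of such a set $E$.

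The total $\hat d(E)$ equals $2^Pd(E)$ plus an integer in $[0,2^P)$ whose binary digits list $E$. Thus $\hat d$ has a unique minimizer $E^*$, and $E^*$ also minimizes $d$. Every other $E$ has $\hat d(E)\ge\hat d(E^*)+1$.

Let $D=\max\hat d_{ij}$ and $K=n^2D^2$. Let $z_i$ have $i$th coordinate $K$ and $l$th coordinate $-\hat d_{il}$ for $l\ne i$. For $i\ne j$,
$$\|z_i-z_j\|^2=2(K+\hat d_{ij})^2+\sum_{l\ne i,j}(\hat d_{il}-\hat d_{jl})^2 .$$
Using $\sqrt{\alpha^2+\beta}\le\alpha+\beta/(2\alpha)$, we obtain
$$0\le\frac{\|z_i-z_j\|}{\sqrt2}-K-\hat d_{ij}\le\frac{nD^2}{4K}=\frac1{4n}.$$
So the Euclidean length of $E$, divided by $\sqrt2$, exceeds $(n-k)K+\hat d(E)$ by an amount in $[0,1/4]$. Hence $E^*$ is also the unique Euclidean minimizer. All coordinates have polynomially many bits. □

### 4.4. The main theorem

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and one of the following tasks.*

- *(a) Return a nonempty set of MLs with precision at least $(1+\varepsilon)/k$.*
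- *(b) Return a nonempty set of CLs with precision at least $n^{\varepsilon-1}$.*
- *(c) Return a nonempty set of constraints, of either or both types, with precision at least $1/2+9/\sqrt n$.*

*If a deterministic polynomial-time algorithm performs this task on all clean inputs with $n$ sufficiently large, then P = NP. If a randomized polynomial-time algorithm does so with precision replaced by expected precision, then NP = RP. For task (a), it suffices that the algorithm works when $k\le2n^{1/3}$.*

**Proof.** Let $\mathcal A$ be such an algorithm. We decide whether a given graph $G$ with $g$ vertices has an independent set of size $h$. Let $q$ be the least prime with $q\ge(12g^2)^{\lceil1/\varepsilon\rceil}$. By Bertrand's postulate, $q$ is polynomial in $g$. It satisfies $q^\varepsilon\ge12g^2$ and $\varepsilon q\ge12g^2\ge g+5$. Graphs of bounded size can be handled directly, so we may assume that $n\ge q$ is large enough for $\mathcal A$.

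*Step 1: parameters.* We choose $m$, $\Gamma$ and a number $\theta$ with two properties:

- Every constraint allowed by the task survives at no more than $\theta M$ indices.
- The promised precision is at least $\theta+1/(2M)$.

In each case the first property follows from Lemma 3, so we check the second.

For (a), take $m=2$, $\Gamma=\emptyset$ and $\theta=(q+3)/q^2$. Here $k\le q+g$, and
$$(q+4)(q+g)\le q^2+(g+5)q\le(1+\varepsilon)q^2 .$$
Thus $(1+\varepsilon)/k\ge\theta+1/M$. By (1), we also have $k\le2q\le2n^{1/3}$.

For (b), take $m=1$, $\Gamma=I$ and $\theta=2/q$. By (1), $n^{1-\varepsilon}\le4g^2q^{1-\varepsilon}\le q/3$. Thus $n^{\varepsilon-1}\ge\theta+1/M$.

For (c), take $m=1$, any $\Gamma$ of size $(q-1)/2$, and $\theta=1/2+7/(2q)$. By (1), $n\le5q^2$, so $9/\sqrt n>4/q$. Thus $1/2+9/\sqrt n>\theta+1/(2M)$.

*Step 2: discarding one graph.* Suppose we are given $M$ graphs with at most $g$ vertices each. Build their composite data set and apply Lemma 4. The resulting input is clean whether or not any of the graphs is good.

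Run $\mathcal A$ on this input $\ell$ times independently. Let $f_t$ be the fraction of returned constraints that survive at $t$, averaged over the runs. By Step 1, the mean of $f_t$ over $t\in I$ is at most $\theta$. Choose $t$ with $f_t\le\theta$ and discard $G_t$.

Suppose that one of the $M$ graphs is good. The unique optimal partition of the clean input is optimal for the composite data set. Fix its index $t^*$ from Lemma 2. Then $G_{t^*}$ is good, and every elite constraint of the clean input survives at $t^*$. Hence
$$\mathbb E f_{t^*}\ge\theta+\frac1{2M}.$$

If $\mathcal A$ is deterministic, take $\ell=1$. Then $f_{t^*}>\theta$, so $G_{t^*}$ is kept.

If $\mathcal A$ is randomized, take $\ell=\lceil2M^2\ln(2gM)\rceil$. By Hoeffding's inequality [15], the mean of $\ell$ independent $[0,1]$-valued variables falls at least $\delta$ below its expectation with probability at most $e^{-2\ell\delta^2}$. With $\delta=1/(2M)$, the graph $G_{t^*}$ is discarded with probability at most $1/(2gM)$.

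*Step 3: deciding Independent Set.* Maintain a list of fewer than $M$ induced subgraphs of $G$, initially just $G$. A round has two parts.

1. In each listed graph $H$ that has an edge, pick a nonisolated vertex $v$. Replace $H$ by two graphs, one with $v$ deleted and one with all neighbors of $v$ deleted.
2. While the list has at least $M$ members, apply Step 2 to $M$ of them.

The graph $H$ is good exactly when at least one of its replacements is good. Both replacements have fewer nonisolated vertices than $H$. After $g$ rounds, all listed graphs are therefore edgeless. Accept if one of them has at least $h$ vertices.

Step 2 is used at most $gM$ times, so the running time is polynomial. If $G$ is not good, no induced subgraph is good, and we reject. If $G$ is good, the list retains a good graph with certainty in the deterministic case, and with probability at least $1/2$ in the randomized case. This gives P = NP and NP = RP, respectively. □

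**Corollary 2.** *On clean inputs, each of the following tasks is NP-hard:*

1. *returning one EML;*
2. *returning one ECL;*
3. *returning one elite constraint of either type;*
4. *for large $n$, returning a partition whose Rand index with the optimal partition is at least $1/2+9/\sqrt n$.*

**Proof.** A single elite constraint has precision $1$, which meets task (c) for $n\ge324$. A partition specifies an ML or a CL for every pair. The precision of this set is by definition its Rand index [16] with the optimal partition. □

The Euclidean coordinates in Lemma 4 are exponentially large. Large numbers can be avoided if we drop the Euclidean and uniqueness requirements and compare the output with any one optimal partition.

**Corollary 3.** *On metric data sets with integer distances at most $24n^4$, tasks (a)–(c) are NP-hard even if the stated fraction of constraints need only be satisfied by some one optimal partition.*

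**Proof.** In Step 2, give the composite data set directly to $\mathcal A$. Apply Lemma 2 to an optimal partition that satisfies the promised fraction of the output. Its index has $f_{t^*}>\theta$, and the rest of the deterministic argument is unchanged. □

## 5. Methods with guaranteed precision

### 5.1. Blind rules

The following rules use only $n$. When the optimal partition is unique, they achieve the precisions in the middle column of Table 1.

**Proposition 1.** *Let $C$ be any $k$-partition of $X$.*

1. *$C$ satisfies at least a fraction $\frac{n-k}{k(n-1)}$ of all possible MLs.*
2. *$C$ satisfies at least a fraction $2/n$ of all possible CLs.*
3. *Split $X$ arbitrarily into parts of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Put an ML on each pair within a part and a CL on each pair across the parts. Then $C$ satisfies at least a fraction $\frac12-\frac1{2(n-1)}$ of these constraints.*

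**Proof.** Part 1 follows from $\sum_i|C_i|(|C_i|-1)\ge n^2/k-n$. For part 2, at least $|C_1|(n-|C_1|)\ge n-1$ pairs are separated.

For part 3, give sign $+1$ to the instances of the first part and $-1$ to the others. Let $\sigma_i$ be the sum of the signs in $C_i$, and let $\sigma=\sum_i\sigma_i\in\{0,1\}$. The number of satisfied constraints minus the number of violated ones is
$$\sum_i(\sigma_i^2-|C_i|)-\frac{\sigma^2-n}{2}\ge-\frac n2,$$
because $\sum_i\sigma_i^2\ge\sigma=\sigma^2$. There are $\binom n2$ constraints in total, which gives the bound. □

### 5.2. An elite cannot-link in low dimension

Let $d$ be a metric on $X$ with *doubling constant* at most $\Lambda$. This means that every closed ball in $X$ is covered by $\Lambda$ closed balls of half its radius. Bounded doubling dimension means bounded $\Lambda$.

For $R\ge0$, define
$$F_x(R)=\sum_{v\in X}\max\{0,\,R-2d(x,v)\}.$$
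This is a lower bound on the saving from adding $x$ as a medoid when all current medoids are at distance at least $R$ from $x$. The algorithm in Table 2 uses $O(n^3)$ arithmetic operations and does not depend on $k$ or $\Lambda$.

**Table 2.** Best-Pair algorithm.

| Step | Action |
|---|---|
| 1 | For each pair $x\ne y$, compute $\operatorname{score}(x,y)=\min\{F_x(d(x,y)/2),\,F_y(d(x,y)/2)\}$. |
| 2 | Return a CL on a pair of maximum score. |

**Theorem 4.** *If $d$ is a metric with doubling constant at most $\Lambda$ and $k>1+16\Lambda^5(\log_2n+2)$, then Best-Pair returns an ECL.*

**Proof.** Let $\{x,y\}$ be the returned pair, and let $\lambda>0$ be its score.

*Step 1: one center has small cost.* Each $F_u$ is continuous and strictly increasing, with $R\le F_u(R)\le nR$. So there is a unique $R_u\in[\lambda/n,\lambda]$ with $F_u(R_u)=\lambda$. Choose $o\in X$ with $R_o$ minimum. For $u\ne o$, the inequality $\operatorname{score}(o,u)\le\lambda$ gives
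$$d(o,u)/2\le\max\{R_o,R_u\}=R_u.$$

Put $\rho_j=2^{j-1}R_o$ and divide $X$ into shells
$$X_0=\{u:d(o,u)\le4\rho_0\},\qquad X_j=\{u:2\rho_j<d(o,u)\le4\rho_j\}\quad(j\ge1).$$
Each $u\in X_j$ satisfies $\rho_j\le R_u\le nR_o$. Hence at most $\log_2n+2$ shells are nonempty.

The shell $X_j$ is covered by $\Lambda^5$ balls of radius $\rho_j/8$. Suppose such a ball contains some $u\in X_j$. Every instance in the ball contributes at least $\rho_j/2$ to $F_u(\rho_j)$, and $F_u(\rho_j)\le\lambda$. Thus $|X_j|\le2\Lambda^5\lambda/\rho_j$. Summing over the shells,
$$\sum_{v\in X}d(o,v)\le8\Lambda^5(\log_2n+2)\lambda. \tag{7}$$

*Step 2: an exchange argument.* Suppose that an optimal partition with medoid set $S$ puts $x$ and $y$ together. Then $d(x,y)\le d(x,S)+d(y,S)$, so we may assume $d(x,S)\ge d(x,y)/2$. In particular, $x\notin S$. For all $s\in S$ and $v\in X$,
$$d(v,S\setminus\{s\})-d(v,x)\ge d(x,S)-2d(x,v).$$
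Adding $x$ to $S\setminus\{s\}$ therefore saves at least $F_x(d(x,y)/2)\ge\lambda$. Since $S$ is optimal,
$$\operatorname{cost}(S\setminus\{s\})-\operatorname{cost}(S)\ge\lambda. \tag{8}$$

Let $s_0$ be a medoid nearest to $o$. Every $v$ satisfies $d(v,s_0)\le2d(v,o)+d(v,S)$. For $s\ne s_0$, we can reassign the cluster of $s$ to $s_0$. So the left side of (8) is at most $2\sum_v d(v,o)$, where the sum runs over that cluster. Adding these inequalities and using (7) gives
$$(k-1)\lambda\le16\Lambda^5(\log_2n+2)\lambda,$$
which contradicts the assumption on $k$. □

For smaller $k$, one can enumerate all medoid sets. Thus, for fixed $\Lambda$, rational metric distances and a unique optimal partition, one ECL can be found in time $n^{O(\log n)}$ times a polynomial in the input length, whatever the value of $k$. Tasks (b) and (c) are therefore not NP-hard on this class unless every problem in NP has a quasi-polynomial-time algorithm.

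## 6. Conclusions

We have strengthened the theorem of Jiang et al. [1] from the complete set of elite constraints to a single constraint chosen by the algorithm. When $k$ and the dimension are part of the input, no polynomial-time method can guarantee much more than blind guessing unless P = NP, even for Euclidean data with a unique optimum. This is a worst-case statement, and it is consistent with the good empirical results in [1]. It shows that a stronger guarantee must rely on further structure in the data, as Theorem 4 does.

Three questions remain open. First, the lower-order term in the mixed threshold is known only to lie between $-O(1/n)$ and $O(1/\sqrt n)$. Second, Theorem 4 concerns cannot-links, and we do not know whether finding one EML is NP-hard in the plane. Third, for bounded doubling dimension and a unique optimum, we do not know whether one ECL can be found in polynomial time when $k=O(\log n)$.
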